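# TRADE THE MODEL FOR THE DATA: A SHORT CONSISTENCY PROOF FOR GRAPH-BASED CONTRASTIVE ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Local Noise Contrastive Estimation (NCE) fits an unnormalized model by asking it to recognize a data point among nearby negatives. Anonymous (2027) proved that when the negatives come from a symmetric generation graph, the objective is an energy-only softmax and is Fisher-consistent. We give a shorter proof of the full theorem. Its key step is an integral identity that lets the model density and the data density trade places. The identity shows that one likelihood ratio has mean one, and consistency follows from $\log u\le u-1$. The proof uses no Laplacian determinant, Matrix–Tree theorem, or mixture over candidate origins. The same identity gives reversibility of the associated contrastive-divergence kernel, for which the original proof uses Hall's marriage theorem.

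## 1 INTRODUCTION

Energy-based models specify a density up to a constant that is usually too expensive to compute. NCE learns such models by discriminating data from noise (Gutmann & Hyvärinen, 2010), and Conditional NCE obtains the noise by perturbing each data point (Ceylan & Gutmann, 2018).

Anonymous (2027), which we call the source paper, generates a whole pool of local negatives from a Gaussian field on a graph. Its main theorem (Theorem 3, stated formally as Theorem 6) concerns graphs whose automorphisms can move the data vertex to every candidate vertex. For these graphs the sampling kernel cancels from the objective, and minimizing the objective recovers the data distribution.

The original proof first evaluates the normalizer of the kernel through a Laplacian determinant and the Matrix–Tree theorem. It then takes the route used by Ma & Collins (2018) for ranking NCE. It introduces a pool distribution for each possible origin, mixes these distributions, and computes the Bayes posterior of the origin. The excess loss is then expressed as an expected Kullback–Leibler (KL) divergence between posteriors.

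In this paper, we work only with the distribution that is actually sampled, and only with the softmax weight of the true data point. One change of variables shows that the ratio of this weight under the model to its value under the data density has mean one. This single fact gives optimality, finiteness of the optimal loss, and the equality case. Appendix A contains the complete proof, which invokes no result from the source paper or the other cited works.

## 2 Preliminaries and background

Let $p$ be the data density on $\mathbb R^d$, positive almost everywhere. After a change on a null set, we may assume $0<p<\infty$ everywhere. The model is $p_\theta=\tilde p_\theta/Z_\theta$, where $\tilde p_\theta=e^{-U_\theta}$ and $Z_\theta=\int\tilde p_\theta<\infty$. All functions are measurable.

Fix $J\ge1$. A *pool* is a tuple $\mathbf x=(x_0,\dots,x_J)$ of points in $\mathbb R^d$. For a function $f$ on $\mathbb R^d$ and a permutation $\sigma$ of the indices, write

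$$T_f=T_f(\mathbf x):=\sum_{k=0}^J f(x_k),\qquad \mathbf x_\sigma:=(x_{\sigma(0)},\dots,x_{\sigma(J)}).$$

The total $T_f$ does not depend on the order of the pool.

**Sampling kernels.** A sampling kernel is a conditional density $Q(x_1,\dots,x_J\mid x_0)$, which we abbreviate to $Q(\mathbf x)$. It is *symmetric* if there are permutations $\sigma_0=\mathrm{id},\sigma_1,\dots,\sigma_J$ such that

$$\sigma_k(0)=k,\qquad Q(\mathbf x_{\sigma_k})=Q(\mathbf x)\qquad(0\le k\le J).\tag{1}$$

Throughout, $\mathbb E$ denotes expectation over a pool $\mathbf X$ with density $p(x_0)Q(\mathbf x)$.

**Generation graphs.** A generation graph $(G,S)$ is a finite connected undirected graph $G=(V,E)$ with a set $S=\{0,\dots,J\}\subseteq V$ of candidate vertices. The vertices of $H=V\setminus S$ are latent. The pair is *symmetric* if each $k\in S$ is the image of $0$ under an automorphism of $G$ that preserves $S$. With $r_t$ the density of $\mathcal N(0,tI_d)$, the induced kernel is

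$$Q_G(\mathbf x):=\frac1{c_G}\int F(\mathbf x,\mathbf h)\,d\mathbf h,\qquad F(\mathbf v):=\prod_{\{a,b\}\in E}r_t(v_a-v_b).\tag{2}$$

Here $\mathbf v=(\mathbf x,\mathbf h)$ lists the candidate and latent variables, and $c_G$ is the integral of $F$ over all variables except $v_0$. We verify in Appendix A that $c_G$ is a finite positive constant.

**The objective.** The multi-way NCE loss is

$$-\log\frac{\tilde p_\theta(x_0)\,Q(\mathbf x)}{\sum_{k=0}^J\tilde p_\theta(x_k)\,Q(\mathbf x_{\sigma_k})}.\tag{3}$$

Under Eq. (1) the factors of $Q$ cancel. What remains is the case $f=\tilde p_\theta$ of the *energy-only* loss

$$\ell_f(\mathbf x):=-\log\frac{f(x_0)}{T_f}\ge0,\qquad \mathcal L(f):=\mathbb E[\ell_f(\mathbf X)]\in[0,\infty].\tag{4}$$

We define these for every $f:\mathbb R^d\to(0,\infty)$, integrable or not. For a well-specified model, *Fisher consistency* means that $\theta$ minimizes $\mathcal L(\tilde p_\theta)$ exactly when $p_\theta=p$ almost everywhere.

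## 3 Symmetry as an exchange principle

### 3.1 The exchange identity

Integration against a symmetric kernel does not distinguish $g(x_0)$ from its average over the pool, provided the rest of the integrand ignores the order of the pool. Hence a function evaluated at the origin can change places with a function summed over the pool.

**Lemma 1 (Exchange identity).** *Let $Q$ be symmetric. For real-valued functions $f>0$ and $g,h\ge0$ on $\mathbb R^d$,*

$$\int Q(\mathbf x)\,g(x_0)\,\frac{T_h}{T_f}\,d\mathbf x=\int Q(\mathbf x)\,h(x_0)\,\frac{T_g}{T_f}\,d\mathbf x.\tag{5}$$

The proof is in Appendix A.1.

### 3.2 Exchange implies consistency

**Theorem 2 (Anonymous, 2027; informal).** *A symmetric generation graph has a symmetric kernel, and hence the energy-only objective. This objective is Fisher-consistent for every well-specified model of a positive data density.*

Appendix A.2 contains the formal statement and proof. The idea is to take $g=f$ and $h=p$ in Eq. (5). The left side is the mean of $e^{\ell_p-\ell_f}$. On the right side the model cancels, leaving the total mass of the sampling distribution. Therefore

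$$\mathbb E\big[e^{\ell_p-\ell_f}\big]=1\qquad\text{for every } f>0,$$

so $\ell_f$ cannot be smaller than $\ell_p$ on average.

### 3.3 Connection to Contrastive Divergence

The source paper also relates its objective to one-step Contrastive Divergence, or CD-1 (Hinton, 2002), extending work of Olmin et al. (2024).

**Theorem 3 (Anonymous, 2027; informal).** *Draw a pool from a symmetric kernel and move to a candidate chosen with probability proportional to $p_\theta$. This Markov chain is $p_\theta$-reversible, and its Rao–Blackwellized CD-1 update is the gradient of the energy-only loss.*

Detailed balance between sets $A$ and $B$ is Eq. (5) with $f=p_\theta$, $g=p_\theta\mathbf 1_A$ and $h=p_\theta\mathbf 1_B$. Appendix B gives the formal statement and proof. The two theorems thus come from two substitutions in one identity. Table 1 compares the arguments.

*Table 1: Ingredients of the proofs.*

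| Step | Source paper | This paper |
|---|---|---|
| Normalizer | Laplacian determinant, Matrix–Tree theorem | Translation invariance, connectivity |
| Kernel symmetry | Relabel the vertices | Same |
| Optimality | $J+1$ pool distributions, their mixture, Bayes posterior, KL decomposition | Eq. (5) and $\log u\le u-1$ |
| Finite optimal loss | Implicit | Take $f\equiv1$ |
| Uniqueness | Equality of posterior vectors | One scalar ratio equals $1$ |
| Reversibility | Coset counting, Hall's theorem, matching of transition terms | Eq. (5) |

## 4 Related work

**Consistency of NCE.** Ceylan & Gutmann (2018) treat binary discrimination with conditional negatives. Ma & Collins (2018, Theorem 4.1) treat multi-way ranking with independent negatives on finite spaces, through the cross-entropy between label posteriors. Ryu et al. (2025) likewise obtain Fisher consistency of InfoNCE from maximum likelihood in a classification problem. For generation graphs, the only earlier proof we know is that of the source paper. Its setting includes the finite-particle Energy Discrepancy loss of Schröder et al. (2023) with stabilization weight one. Our proof shares the use of averaging over origins with those of Ma & Collins and the source paper. We apply the averaging before taking any logarithm, which removes the need for the label model.

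**Mean-one ratios.** Poole et al. (2019, Section 2.3) show by averaging over indices that a self-normalized score has mean one under independent sampling, and deduce the InfoNCE bound on mutual information. This is the closest antecedent of our calculation that we know in contrastive learning. Koning (2023) studies such ratios under compact groups and identifies the log-optimal one. Passing from a bound on the mean of a ratio to unique log-optimality is the classical numeraire argument (Cover & Thomas, 2006, Theorem 16.2.2; Larsson et al., 2024, Section 2). These ideas are not ours. Our contribution is to reduce both theorems of the source paper to Eq. (5) with their help.

**Multiproposal sampling.** The selection rule in Theorem 3 is a case of the sampler of Tjelmeland (2004). Holbrook (2021, Proposition 1) gives a direct proof of detailed balance under a symmetry condition on the proposal. Andrieu et al. (2018) prove reversibility and positivity for iterated importance resampling. Appendix B uses the symmetrization familiar from this literature, written for kernels that are invariant only under the permutations in Eq. (1).

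## 5 Conclusion

Consistency of graph-based local NCE follows from one exchange identity and one scalar inequality, and the same identity expresses detailed balance for the associated Markov chain. Because the normalizer is never evaluated, the proof also covers weighted and non-Gaussian edges (Appendix C), which the source paper leaves for future work.

The argument has two limitations. Like the original theorem, it concerns the population objective and gives no finite-sample rate. It also does not give the closed form of $c_G$, which the source paper obtains along the way but which the theorem does not assert.

## A Proof and derivation

### A.1 Proof of the exchange identity

On the left side of Eq. (5), substitute $\mathbf x_{\sigma_k}$ for $\mathbf x$. This preserves Lebesgue measure, $Q$, $T_h$ and $T_f$, and it turns $g(x_0)$ into $g(x_k)$. Averaging over $k=0,\dots,J$ shows that the left side equals

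$$\frac1{J+1}\int Q(\mathbf x)\,\frac{T_g\,T_h}{T_f}\,d\mathbf x,$$

which is symmetric in $g$ and $h$. All integrands are nonnegative, so no integrability assumption is needed. □

### A.2 Formal statement and proof of the main theorem

**Theorem 4 (Symmetry and consistency).** *Let $(G,S)$ be a symmetric generation graph. Then $Q_G$ is a positive sampling kernel, and it is invariant under every automorphism of $G$ that preserves $S$. In particular it is symmetric, and Eq. (3) reduces to Eq. (4).*

*Moreover, for every positive data density $p$ and every $f:\mathbb R^d\to(0,\infty)$,*

$$\mathcal L(p)\le\mathcal L(f),$$

*with equality if and only if $f/p$ is constant almost everywhere. Consequently, if $p_{\theta^\star}=p$ for some $\theta^\star$, then $\theta$ minimizes $\mathcal L(\tilde p_\theta)$ if and only if $p_\theta=p$ almost everywhere.*

*Proof.* **Part 1: Symmetry.** Translating all variables by the same vector preserves $F$, so $c_G$ does not depend on $v_0$. Set $v_0=0$. By connectivity, the quadratic form $\sum_{\{a,b\}\in E}\|v_a-v_b\|^2$ vanishes only when all remaining variables are zero. It is thus positive definite in them, so $0<c_G<\infty$ and $Q_G$ is a positive conditional density.

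An automorphism preserving $S$ permutes the factors of $F$, since $r_t$ is even. It also permutes the integration variables $\mathbf h$ in Eq. (2) among themselves. Hence it preserves $Q_G$, which gives Eq. (1).

**Part 2: Consistency.** Define

$$R:=e^{\ell_p-\ell_f}=\frac{f(x_0)}{p(x_0)}\cdot\frac{T_p}{T_f}.$$

By Lemma 1 with $g=f$ and $h=p$,

$$\mathbb E[R]=\int Q_G(\mathbf x)\,f(x_0)\frac{T_p}{T_f}\,d\mathbf x=\int Q_G(\mathbf x)\,p(x_0)\frac{T_f}{T_f}\,d\mathbf x=1.$$

The inequality $\log R\le R-1$, which is strict unless $R=1$, reads

$$\ell_p+1\le\ell_f+R.\tag{6}$$

Every term is nonnegative, so taking expectations gives $\mathcal L(p)\le\mathcal L(f)$. The choice $f\equiv1$ shows that $\mathcal L(p)\le\log(J+1)<\infty$.

Suppose $\mathcal L(f)=\mathcal L(p)$. The two sides of Eq. (6) then have the same finite mean, so $R=1$ almost surely. Since the pool has a positive density,

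$$\frac{f(x_0)}{p(x_0)}=\frac{T_f}{T_p}\qquad\text{for Lebesgue-almost every }\mathbf x.$$

Interchanging $x_0$ and $x_1$ preserves both the right side and Lebesgue null sets. Hence $f(x_0)/p(x_0)=f(x_1)/p(x_1)$ almost everywhere, and $f/p$ is constant almost everywhere by Fubini's theorem. Conversely, $\ell_{cp}=\ell_p$ for every $c>0$.

Finally, $\tilde p_{\theta^\star}=Z_{\theta^\star}p$ attains the value $\mathcal L(p)$. The minimizing parameters are therefore those with $\tilde p_\theta$ proportional to $p$, that is, with $p_\theta=p$ almost everywhere. □

## B The exchange identity is detailed balance

**Proposition 5 (Reversible CD kernel).** *Let $Q$ be a symmetric kernel, for example $Q_G$. Given $X_0$, draw $X_{1:J}\sim Q(\cdot\mid X_0)$ and select $K=k$ with probability $w_k=p_\theta(X_k)/T_{p_\theta}(\mathbf X)$. The Markov kernel $P_\theta$ of the move $X_0\mapsto X_K$ is $p_\theta$-reversible. If $U_\theta$ is differentiable in $\theta$, then*

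$$\nabla_\theta\ell_{\tilde p_\theta}(\mathbf X)=\mathbb E\big[\nabla_\theta U_\theta(X_0)-\nabla_\theta U_\theta(X_K)\,\big|\,\mathbf X\big].\tag{7}$$

*Proof.* For measurable $A,B\subseteq\mathbb R^d$, put $g=p_\theta\mathbf 1_A$ and $h=p_\theta\mathbf 1_B$. Given the pool, the probability that $X_K\in B$ is $T_h/T_{p_\theta}$. Thus

$$\int_A p_\theta(x_0)\,P_\theta(x_0,B)\,dx_0=\int Q(\mathbf x)\,g(x_0)\,\frac{T_h}{T_{p_\theta}}\,d\mathbf x.$$

By Lemma 1 this is symmetric in $A$ and $B$, which is reversibility. Differentiating $\ell_{\tilde p_\theta}=U_\theta(X_0)+\log\sum_k e^{-U_\theta(X_k)}$ gives $\nabla_\theta U_\theta(X_0)-\sum_k w_k\nabla_\theta U_\theta(X_k)$, which is Eq. (7). □

## C Weighted and non-Gaussian edges

**Proposition 6 (General edge factors).** *In Eq. (2), replace $r_t$ on each edge $e$ by a positive, bounded, even probability density $r_e$ on $\mathbb R^d$. Require automorphisms to satisfy $r_{\sigma(e)}=r_e$ for all $e$, both in the definition of a symmetric generation graph and in Theorem 4. Then Theorem 4 and Proposition 5 remain valid.*

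*Proof.* Beyond positivity and evenness, the Gaussian form was used only to show $c_G<\infty$. Choose a spanning tree $\mathcal T$ rooted at $0$, and bound each factor outside $\mathcal T$ by its supremum. Integrate out the non-root vertices one leaf at a time. Each integration contributes $1$, so

$$c_G\le\prod_{e\notin\mathcal T}\sup r_e<\infty.\qquad\square$$
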